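# Batch effects of unknown form can be corrected at the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch correction method must decide which differences between batches are distortions of a cell type and which are changes in cell type composition. The existing optimality theory settles this by assuming that the types are well separated Gaussians whose means are shifted by the batch. We show that, with many batches, both the types and the form of the batch effect can be learned from unlabeled cells.

In our model each type responds to a batch through an unknown $s$-smooth family of distributions indexed by $r$ unobserved factors. Types may overlap, batch effects may be large and nonlinear, composition may be confounded with them, and most batches may lack some types. We prove that, when composition varies, a family whose mixtures would be identifiable if it were known remains identifiable when it is unknown. The only further requirement, which is also necessary, is that the batch effect on one type does not determine the effect on another.

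From $B$ batches, a least squares estimator recovers the proportions and distributions of the types in the individual batches. Its mean squared error is of the order of the error of estimating one batch's overall distribution, plus $B^{-2s/r}$. The resulting correction is asymptotically as good as that of an oracle who knows the model. For data with finitely many values and $n$ cells per batch, the minimax excess risk of batch correction has exact order $n^{-1}+B^{-2s/r}$.

## 1 Introduction

Single-cell atlases pool many samples of the same tissue. Two things change from sample to sample: the cell types occur in different proportions, and each type is measured with a different distortion. Batch correction should keep the first change and remove the second, without being told which cell belongs to which type.

A simple example shows the difficulty. Suppose that two types overlap, and that one batch has more cells with a high marker value than another. The type with the higher marker may be more abundant in that batch. Alternatively, the batch may have stretched the upper tail of the other type. The first explanation calls for no correction and the second for a large one. If neither the shapes of the types nor the form of the distortion is known, the two batches cannot decide between them.

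Popular methods decide through a fixed form of the effect, as in ComBat (Johnson et al., 2007), or through proximity and mixing of cells, as in Seurat and Harmony (Stuart et al., 2019; Korsunsky et al., 2019). Cao and Ma (2025) gave the first optimality theory. They considered a fixed number of batches, Gaussian types with diverging separation, and type-specific mean shifts, and proved that their algorithm MoDaH is rate optimal. They left open the case of missing types, and suggested that a growing number of batches might reveal more complex batch effects.

More recently, Ding et al. (2026) allowed nonlinear distortions of a shared manifold. Their diffusion method preserves latent correspondence when the distortion is weak, or when nearest points across batches represent the same state. McCarter (2026) argued that effects which act differently on different types are beyond repair.

We show that many batches reveal the entire mechanism, and that type-specific action is what makes this possible. We give a sharp condition for identifiability, an estimator, and matching upper and lower bounds for correction. No parametric form, separation of clusters, pure batch or marker gene is assumed.

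Several other lines of work are close to ours. If the components do not change between samples, they are only partially identified (Henry et al., 2014), and the optimal demixing theory of Fan et al. (2026) relies on anchor conditions. Kitamura and Laage (2018) identify nonparametric components that are translated by an observed covariate. Components that vary on low-dimensional manifolds have been used in hyperspectral imaging, where the manifolds are learned from nearly pure pixels (Borsoi et al., 2020).

Lachapelle et al. (2023) prove population identifiability for sums of unknown nonlinear maps. Their nonlinearity condition fails here, because a mixture is linear in its proportions. Our identifiability proof instead adapts the intersection of spans used for finite sparse dictionaries (Aharon et al., 2006; Hillar and Sommer, 2015; Peng et al., 2026). Our dictionary is a continuum and no atom is ever seen twice, so the rates require different arguments.

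### 1.1 Model and Problem Formulation

**Model.** There are $B$ batches of $n$ cells each, and $K\ge2$ types. Let $U=[0,1]^r$ and let $\Delta$ be the probability simplex in $\mathbb R^K$. Batch $b$ has a composition $\pi_b\in\Delta$ and a state $u_b=(u_{b1},\dots,u_{bK})\in U^K$. The pairs $(\pi_b,u_b)$ are unobserved and i.i.d. from an unknown law $\Lambda$. We write $(\pi,u)$ for a generic pair.

Type $k$ is described by an unknown map $f_k$ from $U$ to distributions on $\mathbb R^d$. We call $f=(f_1,\dots,f_K)$ the *family*. Given the batch variables, cells are independent. Cell $i$ has a hidden label $a_{bi}\sim\pi_b$, and

$$
X_{bi}\mid a_{bi}=k\ \sim\ f_{bk}:=f_k(u_{bk}),\qquad\text{so that}\qquad X_{bi}\sim p_b:=\sum_{k}\pi_{bk}f_{bk}. \tag{1}
$$

The model of Cao and Ma, with random batch effects, is the case $f_k(v)=\mathcal N(\mu_k+\beta(v),\Sigma_k)$ with $\beta$ affine. In (1) a batch may also change scale, skewness, noise or dropout, in ways that are not specified in advance.

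**Batch correction as an inference problem.** The pooled distribution of type $k$ is $\bar f_k=\sum_b\pi_{bk}f_{bk}/\sum_b\pi_{bk}$. The analyst chooses a rule $T(x;p,p')$ for moving a cell $x$ from a distribution $p$ toward a distribution $p'$. The ideal corrected cell is

$$
X^*_{bi}=T_{ba_{bi}}(X_{bi}),\qquad T_{bk}(x)=T(x;f_{bk},\bar f_k).
$$

With $\mu(p)$ denoting the mean of $p$, the *mean shift rule* $T(x;p,p')=x-\mu(p)+\mu(p')$ gives the target of MoDaH. Matching means and variances gives a type-specific version of ComBat. The rule only defines the target. It is not an assumption about the data.

**Loss function.** As in Cao and Ma (2025), corrected cells $\widetilde X_{bi}$ are scored by $h=(nB)^{-1}\sum_{b,i}|\widetilde X_{bi}-X^*_{bi}|^2$. When types overlap, this loss need not vanish even for an oracle who knows every $\pi_{bk}$ and $f_{bk}$. In terms of densities, the oracle's best correction is the conditional mean

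$$
\bar T_b(x)=\sum_k\frac{\pi_{bk}f_{bk}(x)}{p_b(x)}\,T_{bk}(x). \tag{2}
$$

If $h^*$ is its risk, the excess risk of any other correction is

$$
\mathcal E:=\mathbb Eh-h^*=\frac1{nB}\sum_{b,i}\mathbb E\,|\widetilde X_{bi}-\bar T_b(X_{bi})|^2. \tag{3}
$$

**Asymptotic regime and minimax rates.** We let $n$ and $B$ grow at arbitrary relative speeds and keep everything else fixed, including the overlap between types. For $s$-smooth families on a finite sample space, with batch probabilities bounded below, the minimax excess risk has order

$$
\frac1n+B^{-2s/r}. \tag{4}
$$

The first term is incurred even if the family is known. The second is the price of learning it, and does not affect the rate once $B\gtrsim n^{r/(2s)}$. For continuous data in any dimension, compositions and type-specific means are still estimated at the rate (4), and $\mathcal E\to0$.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses them. The proofs are in the appendix. The paper is theoretical and reports no experiments.

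## 2 Methodology

We regard each batch as one point in a separable Hilbert space $\mathcal H$, in which distributions are represented linearly. The distributions under consideration lie in a known compact convex set $\mathcal D\subset\mathcal H$. Total mass is a continuous functional, so there is $e\in\mathcal H$ with $\langle e,p\rangle=1$ on $\mathcal D$.

Let $Y_b$ be any estimator of $p_b$, computed from half of the cells of batch $b$, with $\mathbb E\|Y_b-p_b\|^2\le\sigma_n^2$. Two representations are of interest.

* **Features.** Represent $p$ by $\mathbb E_p\phi(X)$, where $\phi$ has a constant coordinate and uniformly bounded second moment. For example, $\phi(x)$ may consist of $1$, $x$ and Gaussian kernel features. The sample mean gives $\sigma_n^2=O(1/n)$ in every dimension.
* **Densities.** Represent $p$ by its density in $L^2(\lambda)$, where $\lambda$ is a probability measure. Since $\mathcal D$ is compact, projection estimators give $\sigma_n\to0$. If $\lambda$ has finite support, then $\sigma_n^2=O(1/n)$.

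For a family $g$, write $\Phi_g(\pi,u)=\sum_k\pi_kg_k(u_k)$. We fit the family and the batch variables together by minimizing

$$
\mathrm{RSS}=\frac1B\sum_b\|Y_b-\Phi_g(\hat\pi_b,\hat u_b)\|^2\quad\text{over } g\in\mathcal F,\ \hat\pi_b\in\Delta,\ \hat u_b\in U^K. \tag{5}
$$

The nonparametric class $\mathcal F$ is defined in Section 3.1. It is compact, so a measurable minimizer exists.

> **Algorithm 1: Batch correction by learning the family**
>
> **Input:** the cells, the class $\mathcal F$ and the rule $T$.
>
> 1. Split each batch into halves, and compute $Y_b$ from the first half.
> 2. Solve (5) and set $\hat f_{bk}=g_k(\hat u_{bk})$.
> 3. In the density representation, substitute $\hat\pi_{bk}$ and $\hat f_{bk}$ into $\bar f_k$ and (2). Apply the resulting map $\hat T_b$ to the second half of batch $b$.
> 4. Exchange the halves and repeat.
>
> **Output:** the corrected cells $\widetilde X_{bi}$.

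If the denominator in (2) vanishes, we use equal weights. If the denominator of a pooled distribution vanishes, we use a fixed element of $\mathcal D$.

## 3 Theoretical Results

We first state the conditions and settle identifiability. We then give the minimax lower bound and show that Algorithm 1 attains it.

### 3.1 Preliminaries

Fix an integer $s\ge2$ and put $q=K(K+1)$. For a map $g$ on a cube $J$, let $\|g\|_{s,J}$ be the smallest $L$ such that all partial derivatives of order $0,\dots,s-1$ are bounded by $L$ and are $L$-Lipschitz. Regard $z=(k,v)\in[K]\times U$ as a point of $\mathbb R^{1+r}$. Write $f(z)=f_k(v)$, and let $Df(z)$ be the derivative in $v$.

**Definition 1 (Regular family).** A continuously differentiable family $f$ is *regular* if the vectors $f(z_i),\partial_1f(z_i),\dots,\partial_rf(z_i)$, $i\le q$, are linearly independent for all distinct $z_1,\dots,z_q$. By compactness, this holds if and only if there is a positive function $\kappa$ on $(0,1]$ such that

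$$
\Big\|\sum_i\big(a_if(z_i)+Df(z_i)v_i\big)\Big\|\ge\kappa(\delta)\sum_i(|a_i|+|v_i|) \tag{6}
$$

for all $a_i\in\mathbb R$, $v_i\in\mathbb R^r$ and all collections of at most $q$ points at mutual distance at least $\delta$.

This is first-order identifiability, a standard assumption for estimating a mixture from a *known* family (Chen, 1995; Ho and Nguyen, 2016). It forbids a batch effect that turns one type exactly into another. It does not require separated clusters.

**Proposition 1.**

1. *Let $f_k(v)=\mathcal N(\mu_k(v),\Sigma_k(v))$, where $(k,v)\mapsto(\mu_k(v),\Sigma_k(v))$ is smooth and injective with injective derivative. Then $f$ is regular as a family of signed measures, and hence in any injective representation.*
2. *If $\mathcal D$ has affine dimension at least $q(2r+1)$, regular families are dense in the norm $\|\cdot\|_{s,U}$ among all $\mathcal D$-valued families of finite norm.*

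Let $\nu$ be the uniform distribution on $\Delta$.

**Condition 1 (Regularity Conditions).**

1. Each $f_k$ maps $U$ into $\mathcal D$, $\|f_k\|_{s,U}\le L$, and (6) holds.
2. Each $u_k$ has a density between $\alpha$ and $1/\alpha$ on $U$.
3. Almost surely, the law of $\pi$ given $u$ is within total variation distance $1-\alpha$ of $\nu$.
4. For $j\ne k$, almost surely $\mathbb E\big[|u_j-\mathbb E(u_j\mid u_k)|^2\,\big|\,u_k\big]\ge\alpha$.

Part 3 asks only that composition varies. It allows $\pi$ to stay in a small ball whose center depends arbitrarily on $u$. It also allows all but a small fraction of the batches to lack some types. Part 4 says that batch effects have a type-specific component. The types may share factors, and $u$ need not have a joint density.

Let $\mathcal F$ be the set of families satisfying part 1, and let $\mathcal S=\mathcal S(L,\kappa,\alpha)$ be the set of pairs $(f,\Lambda)$ satisfying Condition 1. In the density representation, $\mathcal S_\gamma$ is the subset on which $p_b\ge\gamma$ almost surely. Constants $c,C>0$ may depend on these classes and on $T$. They never depend on $n$, $B$ or the particular $(f,\Lambda)$.

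### 3.2 Identifiability of Batch Correction

Finite mixtures from a known set of distributions are identifiable exactly when the set is linearly independent (Yakowitz and Spragins, 1968). The next theorem says when the set itself can be recovered. It needs no smoothness.

**Theorem 1.** *Let $f$ be measurable, with $\{f(z):z\in[K]\times U\}$ distinct and linearly independent. Suppose that, almost surely, the law of $\pi$ given $u$ is not singular with respect to $\nu$.*

1. *Suppose that for all $j\ne k$ the law of $u_j$ given $u_k$ is almost surely not a point mass. Let $\mathcal M$ be any linearly independent set of distributions such that $\Phi_f(\pi,u)$ is almost surely a mixture of at most $K$ members of $\mathcal M$. Then almost surely $f_k(u_k)\in\mathcal M$ for every $k$, and that mixture is the true one.*
2. *Conversely, suppose that for some $j\neq k$ this conditional law is a point mass with positive probability, and that $\pi_j$ is bounded away from zero. Then another linearly independent family with $K$ types produces the same batch distributions, with components and proportions that differ from the true ones with positive probability.*

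In part 1, the law of $p_b$ therefore determines $K$, as the smallest number that works, and it determines the decomposition of almost every batch. If $f$ is continuous and each $u_k$ has full support, it also determines how components are matched across batches. The sets $f_k(U)$ are the connected components of the support of the recovered distributions.

The reason is geometric. Batches in the same state lie in a simplex whose vertices are the types. Observing part of one simplex reveals its span but not its vertices. When the effects on the other types change, the simplex pivots around the vertex that stays fixed, and this exposes the vertex. If one common state drives all types, no vertex stays fixed and part 2 applies.

### 3.3 Minimax Lower Bound of Batch Correction

**Theorem 2.** *Use the density representation and the mean shift rule. There is $M_0=M_0(K,r)$ with the following property. If $\mathcal D$ contains $M_0$ densities with disjoint supports and distinct means, then there are $L,\kappa,\alpha$ such that, for all $n\ge1$ and $B\ge2$,*

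$$
\inf_{\widetilde X}\ \sup_{(f,\Lambda)\in\mathcal S}\ \mathcal E\ \ge\ c\,\big(n^{-1}+B^{-2s/r}\big).
$$

*If $\lambda$ is uniform on a finite set of at least $M_0$ points and $\mathcal D$ contains all densities, the same bound holds over $\mathcal S_\gamma$ for small $\gamma>0$.*

The bound persists for larger $L$ and smaller $\kappa$ and $\alpha$. The second term is present even with infinitely many cells per batch. A small bump in one family, seen by a single batch, can imitate a change in the batch effect on another type.

### 3.4 Error Bounds for Algorithm 1

For a fit $(g,\hat\pi,\hat u)$, let $\hat p_b=\Phi_g(\hat\pi_b,\hat u_b)$ and define the demixing loss

$$
\ell=\min_{\varsigma}\frac1B\sum_{b,k}\big\|\hat\pi_{b\varsigma(k)}\hat f_{b\varsigma(k)}-\pi_{bk}f_{bk}\big\|^2 .
$$

One permutation $\varsigma$ serves all batches, so $\ell$ penalizes mismatched types. It controls the proportions and the components separately, because for $p,p'\in\mathcal D$ and $a,a'\ge0$,

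$$
|a-a'|+a\|p-p'\|\le C\|ap-a'p'\|. \tag{7}
$$

To see (7), pair $ap-a'p'$ with $e$ and then use the triangle inequality.

**Theorem 3.** *Let $(f,\Lambda)\in\mathcal S$. There is a function $R\ge0$ of the batch variables, with $\mathbb ER\le CB^{-2s/r}$, such that simultaneously for all $g\in\mathcal F$, $\hat\pi_b\in\Delta$ and $\hat u_b\in U^K$,*

$$
\ell\le\frac CB\sum_b\|\hat p_b-p_b\|^2+R. \tag{8}
$$

*In particular, the minimizer of (5) satisfies $\mathbb E\ell\le C(\sigma_n^2+B^{-2s/r})$.*

Thus any fit that reproduces the mixtures also reproduces their hidden parts, with no loss in rate. The set of batch distributions can have dimension $Kr+K-1$, but the exponent involves only $r$. This parallels additive regression (Stone, 1985), although here the covariates are unobserved. In the feature representation, Theorem 3 and (7) give the rate (4) for compositions and for abundance-weighted type means.

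For the correction of individual cells, assume that there is $w\in L^4(\lambda)$ such that, on $\mathcal D$,

$$
|T(x;p_1,p_2)|\le w(x),\qquad |T(x;p_1,p_2)-T(x;p_1',p_2')|\le w(x)\big(\|p_1-p_1'\|+\|p_2-p_2'\|\big). \tag{9}
$$

The mean shift rule satisfies (9) with $w=C(1+|x|)$ whenever $\lambda$ has four moments.

**Theorem 4.** *In the density representation, under (9), Algorithm 1 satisfies*

$$
\sup_{\mathcal S}\mathcal E\le C\big(\sigma_n^2+B^{-2s/r}\big)^{1/2}.
$$

*If $w$ is bounded, then $\sup_{\mathcal S_\gamma}\mathcal E\le C(\sigma_n^2+B^{-2s/r})$.*

**Corollary 1.** *On the finite sample spaces of Theorem 2, for all $n,B\ge2$,*

$$
\inf_{\widetilde X}\ \sup_{\mathcal S_\gamma}\ \mathcal E\ \asymp\ n^{-1}+B^{-2s/r},
$$

*and Algorithm 1 attains this rate.*

**Remark 1.** Inequality (8) does not require the fit to be a minimizer. Any fit in $\mathcal F$, however obtained, has $\mathbb E\ell\le C(\mathbb E\,\mathrm{RSS}+\sigma_n^2+B^{-2s/r})$. The errors $Y_b-p_b$ may also be biased or dependent. Hence, if (1) holds only up to an error $\delta$ in $\mathcal H$, this bound increases by $C\delta^2$.

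## 4 Discussion

**The connection with MoDaH and Harmony.** MoDaH finds the types within each batch from their Gaussian shape. Harmony uses soft assignments and encourages each cluster to contain all batches. Algorithm 1 also ends with a soft correction, but it draws its information from the variation between batches. It places no penalty on unequal composition, which it in fact needs. Varying composition and type-specific batch effects are usually treated as two obstacles. By Theorem 1, together they identify cell types that need not be identifiable in the absence of batch effects.

**Potential future works.** Problem (5) is nonconvex. Remark 1 covers any heuristic that reaches a small residual, but we do not prove that a polynomial-time method does so. Our constants come partly from compactness, so we do not quantify their dependence on $K$ and $\kappa$. For infinite-dimensional $\mathcal D$ we do not claim that Theorem 4 is sharp, since batches can be pooled to estimate densities. Finally, as in Cao and Ma (2025), every change within a type is treated as a batch effect. Deciding which of these changes are biological requires further information, such as control samples.

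## References

Aharon, M., Elad, M. and Bruckstein, A. M. (2006). On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.* 416.

Borsoi, R. A., Imbiriba, T. and Bermudez, J. C. M. (2020). Deep generative endmember modeling: an application to unsupervised spectral unmixing. *IEEE Trans. Comput. Imaging* 6.

Cao, Y. and Ma, Z. (2025). MoDaH achieves rate optimal batch correction. arXiv:2512.09259.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.

Ding, X., Shen, C. and Wu, H.-T. (2026). Manifold-based alignment and integration of multi-batch high-dimensional noisy data: a diffusion perspective. arXiv:2612.12142.

Fan, J., Ke, Z. T. and Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

Friedman, J., Kahn, J. and Szemerédi, E. (1989). On the second eigenvalue of random regular graphs. *Proc. STOC*.

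Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

Henry, M., Kitamura, Y. and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quant. Econ.* 5.

Hillar, C. J. and Sommer, F. T. (2015). When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Trans. Inform. Theory* 61.

Ho, N. and Nguyen, X. (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. *Electron. J. Stat.* 10.

Johnson, W. E., Li, C. and Rabinovic, A. (2007). Adjusting batch effects in microarray expression data using empirical Bayes methods. *Biostatistics* 8.

Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Korsunsky, I. et al. (2019). Fast, sensitive and accurate integration of single-cell data with Harmony. *Nat. Methods* 16.

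Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44.

Lachapelle, S., Mahajan, D., Mitliagkas, I. and Lacoste-Julien, S. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*.

McCarter, C. (2026). Confounder-aware feature correction for single-cell batch integration. arXiv:2608.28849.

Peng, K., Kleinberg, J. and Garg, N. (2026). A testable theory of atomic features. arXiv:2610.05794.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Stuart, T. et al. (2019). Comprehensive integration of single-cell data. *Cell* 177.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39.

---

# Appendix

## A Proof of Theorem 1

In part 1 we use only that any $q$ members of $f$, and any $q$ members of $\mathcal M$, are linearly independent and have mass one. The argument therefore also applies to regular families in $\mathcal H$.

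**Step 1: the spans agree.** Call $u$ *good* if the set $\Delta_u$ of those $\pi$ for which $\Phi_f(\pi,u)$ is a mixture of at most $K$ members of $\mathcal M$ contains a set of positive $\nu$-measure. By nonsingularity, almost every $u$ is good.

Fix a good $u$ and let $V(u)=\operatorname{span}\{f_k(u_k):k\in[K]\}$. Hyperplanes through the origin are $\nu$-null, so $\Delta_u$ contains $K$ linearly independent vectors. The corresponding mixtures span $V(u)$. Let $S(u)\subset\mathcal M$ be the set of members that they use with nonzero weight. It has at most $K^2$ elements.

The coefficient of each member of $S(u)$ is a nonzero linear functional on $V(u)$. Choose $\pi\in\Delta_u$ for which none of these functionals vanishes at $\Phi_f(\pi,u)$. This vector has one representation using all of $S(u)$ and another using at most $K$ members of $\mathcal M$. At most $q$ members are involved, so the two representations coincide. Hence $|S(u)|\le K$, and comparing dimensions gives $V(u)=\operatorname{span}S(u)$.

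**Step 2: the vertices agree.** Fix $k$. For almost every $u$ and each $j\neq k$, there is a good $u^{(j)}$ with $u^{(j)}_k=u_k$ and $u^{(j)}_j\ne u_j$. This is because the conditional law given $u_k$ gives full mass to good states, and its $j$th marginal is not a point mass.

Compute the intersection of $V(u)$ and all the $V(u^{(j)})$ in two ways. Each involves at most $K^2$ linearly independent vectors. We obtain

$$
\operatorname{span}\{f_k(u_k)\}=\operatorname{span}\Big(S(u)\cap\bigcap_{j\ne k}S(u^{(j)})\Big).
$$

So $f_k(u_k)$ is a multiple of a member of $\mathcal M$, and equals it because both have mass one. Independence of $\mathcal M$ now shows that the two mixtures coincide.

**Step 3: the converse.** Let $A$ be the set of $v$ for which the law of $u_j$ given $u_k=v$ is a point mass, say at $\psi(v)$. For $v\in A$, replace $f_k(v)$ by $(1-\epsilon)f_k(v)+\epsilon f_j(\psi(v))$. On $\{u_k\in A\}$, put

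$$
\pi_k'=\pi_k/(1-\epsilon),\qquad \pi'_j=\pi_j-\epsilon\pi_k'.
$$

Leave everything else unchanged. For small $\epsilon>0$ these are valid proportions, and the mixture is unchanged.

In a vanishing combination of the new family, $f_k(v)$ occurs only in the member indexed by $(k,v)$. So the type $k$ coefficients vanish, and then all the others do. Thus the new family is linearly independent. The two decompositions differ on the event $\{u_k\in A,\pi_k>0\}$, which has positive probability. ∎

## B Proof of Theorem 2

**Step 1: a reduced parameter space.** Polynomials of degree at most $2q-1$ can take arbitrary values and gradients at $q$ distinct points $v_1,\dots,v_q$. To see this, use affine multiples of $\prod_{j\ne i}|v-v_j|^2$. We call this the Hermite property.

Let $I$ range over the $M$ multi-indices of degree at most $2q-1$ in $r$ variables, and set $M_0=KM$. Denote the given densities by $G_{kI}$ and put

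$$
\bar G_k=\frac1M\sum_IG_{kI},\qquad f_k^0(v)=\bar G_k+\frac1{2M^2}\sum_{I\ne0}v^I(G_{kI}-G_{k0}).
$$

Every $G_{kI}$ has weight at least $1/(2M)$ in $f^0_k(v)$. The vector coefficients of the monomials are linearly independent. By the Hermite property, $f^0$ is therefore regular, with some modulus $\kappa_0\le1$.

Let $\pi,u_1,\dots,u_K$ be independent, with each $u_k$ uniform on $U$ and $\pi$ uniform on $\{\min_k\pi_k\ge1/(2K)\}$. Parts 2–4 of Condition 1 hold with $\alpha=\min(1/12,2^{1-K})$.

Divide $U$ into cubes $J$ of side $\varrho=1/\lceil B^{1/r}\rceil$. Let $\chi_J:U\to[0,1]$ be rescaled copies of a smooth bump, supported inside $J$ and equal to one on the concentric cube of half the side. Let $\omega_J$ be independent and uniform on the simplex $\Sigma$ with vertices $G_{2I}$. For $\varepsilon\in\{0,\varrho^s/2\}$, define

$$
f_1=(1-\varepsilon)f_1^0+\varepsilon\Big(\bar G_2+\sum_J\chi_J\,(\omega_J-\bar G_2)\Big),\qquad f_k=f_k^0\quad(k\ge2).
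$$

These families take values in $\mathcal D$ and have uniformly bounded $\|\cdot\|_{s,U}$.

Let $\mathcal X_1$ be the union of the supports of the $G_{1I}$. Suppose that the left side of (6) equals $x$. Restriction to $\mathcal X_1$ bounds the type 1 coefficients by $2x/\kappa_0(\delta)$. Subtracting the type 1 terms then bounds the other coefficients by $Cx/\kappa_0(\delta)^2$. So (6) holds with $\kappa=c\kappa_0^2$.

On a finite sample space, order the points along a generic direction, split them into $M_0$ consecutive groups, and let the $G_{kI}$ be uniform on the groups. Their means are distinct, and $p_b\ge1/(8KM)$.

**Step 2: a two-point bound.** Fix $b$ and $i$. A cell in $\mathcal X_1$ is certainly of type 1. On $\{X_{bi}\in\mathcal X_1\}$, therefore,

$$
\bar T_b(X_{bi})=X_{bi}-\beta,\qquad\beta:=\mu(f_{b1})-\mu(\bar f_1).
$$

Changing $\mu(f_{b1})$ alone changes $\beta$ by the same vector times $1-\pi_{b1}/\sum_{b'}\pi_{b'1}$. This factor is at least $c$, because $B\ge2$.

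Below we condition on all parameters except one, $\vartheta$, which is uniform on a set $\Omega$. We then find a subset $\Omega_0$ of probability at least $c$, and a volume-preserving injection $\Psi:\Omega_0\to\Omega$, such that

$$
|\beta(\Psi\vartheta)-\beta(\vartheta)|\ge ct,\qquad(\mathbb P_\vartheta\wedge\mathbb P_{\Psi\vartheta})(X_{bi}\in\mathcal X_1)\ge c. \tag{10}
$$

Here $\mathbb P_\vartheta$ is the law of all the data. Add the risks at $\vartheta$ and $\Psi\vartheta$, use $|x-\beta|^2+|x-\beta'|^2\ge|\beta-\beta'|^2/2$, and integrate over $\Omega_0$. This shows that the conditional Bayes risk of the $(b,i)$ term in (3) is at least $ct^2$.

Let $\mathbf e_1$ be the first unit vector. Since the $G_{kI}$ have distinct means, $\partial_1\mu(f_k^0(v))\ne0$ at $v=0$. So there is a fixed cube $U_0$ at the origin such that, for small $t>0$ and $k=1,2$,

$$
|\mu(f_k^0(v+t\mathbf e_1))-\mu(f_k^0(v))|\ge ct\qquad(v\in U_0). \tag{11}
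$$

**Step 3: the term $1/n$.** Take $\varepsilon=0$, $\vartheta=u_{b1}$, $\Omega_0=U_0$ and $\Psi v=v+t\mathbf e_1$. Only batch $b$ changes. The weights of the $G_{kI}$ are bounded below, so the $\chi^2$ divergence per cell is at most $Ct^2$.

For $t=c/\sqrt n$, the two laws of the data are within total variation distance $1/(4K)$. The event $\{X_{bi}\in\mathcal X_1\}$ has probability at least $1/(2K)$. With (11), this gives (10).

**Step 4: the term $B^{-2s/r}$.** Take $\varepsilon=\varrho^s/2$. With probability at least $2^{-r}(1-1/B)^{B-1}\ge c$, there is a cube $J$ with $\chi_J(u_{b1})=1$ that contains no other $u_{b'1}$. On this event, let $\vartheta=(u_{b2},\omega_J)\in U\times\Sigma$.

The law of the data depends on $\vartheta=(v,\omega)$ only through $\pi_{b1}\varepsilon\omega+\pi_{b2}f_2^0(v)$. This vector and the volume are both preserved by the shear

$$
\Psi(v,\omega)=\Big(v+t\mathbf e_1,\ \ \omega-\frac{\pi_{b2}}{\pi_{b1}\varepsilon}\big[f_2^0(v+t\mathbf e_1)-f_2^0(v)\big]\Big).
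$$

Let $\Omega_0$ be the product of $U_0$ with the concentric copy of $\Sigma$ of half the size. For $t=c\varepsilon$ with $c$ small, $\Psi$ maps $\Omega_0$ into $U\times\Sigma$. By (11), it changes $\mu(f_{b1})$ by at least $ct$, and it changes no other $f_{b'1}$. The two laws of the data are equal, so (10) holds with $t\asymp B^{-s/r}$.

Average over $(b,i)$ and take the larger of the two bounds. ∎

## C Proof of Theorem 3

By the standard higher-order reflection across faces, each $g_k$ with $g\in\mathcal F$ extends to $[-1,2]^r$ with norm at most $CL$. The extension takes affine combinations of values of $g_k$, so $\langle e,g_k\rangle=1$ still holds.

The proof uses five lemmas, which are proved in Appendices F and G. The first shows that a family which fits the batches is uniformly close to the truth. Let $\mathcal J_g=\Phi_g(\Delta\times U^K)$.

**Lemma 1.** *For every $\epsilon>0$ there are $\eta,c_\epsilon,C_\epsilon>0$ such that the following holds with probability at least $1-C_\epsilon\exp(-c_\epsilon B)$. Every $g\in\mathcal F$ with $B^{-1}\sum_b\operatorname{dist}^2(p_b,\mathcal J_g)\le\eta$ satisfies, after relabeling,*

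$$
\max_k\sup_{v\in U}\operatorname{dist}(f_k(v),g_k(U))\le\epsilon. \tag{12}
$$

The second says that demixing within one family is stable, even when some proportions vanish.

**Lemma 2.** *There is a cube $U^+=[-c,1+c]^r$ such that, for all $g\in\mathcal F$, $\pi,\pi'\in\Delta$ and $v,v'\in(U^+)^K$,*

$$
\sum_k\big(|\pi_k-\pi_k'|+(\pi_k+\pi_k')|v_k-v_k'|\big)\le C\|\Phi_g(\pi,v)-\Phi_g(\pi',v')\|.
$$

The third removes the freedom to reparametrize $g$. Let $W_k(v)$ be the span of $f_k(v)$ and its first partial derivatives.

**Lemma 3.** *Let $\epsilon=2^{-m_0}$ be sufficiently small, and let $g\in\mathcal F$ satisfy (12). There are maps $\psi_k:U\to U^+$ such that $\zeta_k:=g_k\circ\psi_k-f_k$ has the following properties, with $C$ independent of $\epsilon$.*

1. *$\|\zeta_k(v)\|\le C\epsilon$, and $\|\zeta_k\|_{s,J}\le C$ on every dyadic cube $J$ of side $\epsilon$.*
2. *The vector $g_k(\psi_k(v))$ and the columns of $Dg_k(\psi_k(v))$ are within $C\sqrt\epsilon$ of $W_k(v)$.*
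3. *$\|\zeta_k(v)\|\le C\operatorname{dist}(\zeta_k(v),W_k(v))$.*

A single batch can absorb, to first order, any error in $W(u)=\sum_kW_k(u_k)$ by changing its own composition and state. This is the tangent space that appears in Terracini's lemma for joins. Let $P(u)$ be the orthogonal projection onto $W(u)^\perp$.

Choose $\alpha_0>0$ so that $\Delta_0=\{\min_k\pi_k\ge\alpha_0\}$ has $\nu(\Delta_0)\ge1-\alpha/3$. For $\zeta=(\zeta_1,\dots,\zeta_K)$, set

$$
\mathcal L\zeta(\pi,u)=\mathbb 1\{\pi\in\Delta_0\}\,P(u)\sum_k\pi_k\zeta_k(u_k),\qquad\|\zeta\|_2^2=\sum_k\int_U\|\zeta_k\|^2 .
$$

The next lemma says that an error in the family cannot be absorbed by all batches at once.

**Lemma 4.** *For all bounded measurable $\zeta$,*

$$
\int\|\mathcal L\zeta\|^2d\Lambda\ge c\sum_k\int_U\operatorname{dist}^2(\zeta_k(v),W_k(v))\,dv.
$$

The last lemma transfers this to the empirical law $\hat\Lambda$ of the $(\pi_b,u_b)$, with no logarithmic loss.

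**Lemma 5.** *Fix $\tau,L'>0$ and an integer $m_0\ge0$. There is a function $R\ge0$ of the batch variables, with $\mathbb ER\le C(\tau,L',m_0)B^{-2s/r}$, for which the following holds. If $\|\zeta_k\|_{s,J}\le L'$ for all $k$ and all dyadic cubes $J$ of side $2^{-m_0}$, and $Q$ is either $\|\mathcal L\zeta\|^2$ or $\sum_k\|\zeta_k(u_k)\|^2$, then*

$$
\Big|\int Q\,d(\hat\Lambda-\Lambda)\Big|\le\tau\|\zeta\|_2^2+R.
$$

We now prove the theorem. Let $\delta_b=\|\hat p_b-p_b\|$ and $\bar\delta^2=B^{-1}\sum_b\delta_b^2$. The constant $\epsilon$ is fixed in Step 3.

**Step 1: localization.** The loss $\ell$ is bounded, so (8) is trivial when $\bar\delta^2>\eta$. The exceptional event of Lemma 1 is handled by adding a constant multiple of its indicator to $R$. We may therefore assume (12), and take $\psi$ and $\zeta$ from Lemma 3.

Put $v_{bk}=\psi_k(u_{bk})$ and $H_b=\sum_k\|\zeta_k(u_{bk})\|\le C\epsilon$, and let

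$$
\tilde p_b=\Phi_g(\pi_b,v_b)=p_b+\sum_k\pi_{bk}\zeta_k(u_{bk}).
$$

Then $\|\hat p_b-\tilde p_b\|\le\delta_b+H_b$. By Lemma 2, $\|\hat\pi_{bk}\hat f_{bk}-\pi_{bk}g_k(v_{bk})\|\le C(\delta_b+H_b)$. Hence

$$
\ell\le C\bar\delta^2+\frac CB\sum_bH_b^2. \tag{13}
$$

**Step 2: linearization.** If $\pi_b\in\Delta_0$, Lemma 2 gives $|\hat\pi_b-\pi_b|+|\hat u_b-v_b|\le C(\delta_b+H_b)$. By Taylor's formula,

$$
\hat p_b-\tilde p_b=\sum_k\big[(\hat\pi_{bk}-\pi_{bk})g_k(v_{bk})+\hat\pi_{bk}Dg_k(v_{bk})(\hat u_{bk}-v_{bk})\big]+O\big((\delta_b+H_b)^2\big).
$$

Apply $P(u_b)$ and use part 2 of Lemma 3. The result has norm at most $C\sqrt\epsilon(\delta_b+H_b)+C(\delta_b+H_b)^2$. Since $\delta_b\le C$ and $H_b\le C\epsilon$,

$$
\|\mathcal L\zeta(\pi_b,u_b)\|\le\delta_b+\|P(u_b)(\hat p_b-\tilde p_b)\|\le C\delta_b+C\sqrt\epsilon\,H_b. \tag{14}
$$

The final bound also holds when $\pi_b\notin\Delta_0$, because the left side is then zero.

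**Step 3: absorption.** Lemma 4 and part 3 of Lemma 3 give $\int\|\mathcal L\zeta\|^2d\Lambda\ge2c_1\|\zeta\|_2^2$ for some $c_1\in(0,1]$. Lemma 5 with $\tau=c_1$ yields

$$
\int\|\mathcal L\zeta\|^2d\hat\Lambda\ge c_1\|\zeta\|_2^2-R,\qquad\frac1B\sum_bH_b^2\le C\|\zeta\|_2^2+CR. \tag{15}
$$

Combining (14) and (15) gives

$$
c_1\|\zeta\|_2^2\le C\bar\delta^2+C\epsilon\|\zeta\|_2^2+CR.
$$

Neither $c_1$ nor $C$ depends on $\epsilon$. Fix $\epsilon$ small enough for Lemma 3, with $C\epsilon\le c_1/2$. Then $\|\zeta\|_2^2\le C(\bar\delta^2+R)$. Together with (13) and (15), this proves (8), after multiplying $R$ by a constant.

Finally, $\bar\delta^2\le2\,\mathrm{RSS}+2B^{-1}\sum_b\|Y_b-p_b\|^2$. The truth is feasible in (5), so the minimizer has $\mathbb E\bar\delta^2\le4\sigma_n^2$. ∎

## D Proof of Theorem 4

Condition on the batch variables and on the half of the data used for fitting. The map $\hat T_b$ does not depend on the labeling, so we may use the labeling that attains $\ell$. Let $\check f_k$ be the estimated pooled distribution.

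Condition 1 gives $\mathbb E\pi_k\ge c$. By Hoeffding's inequality, outside an event of probability $C\exp(-cB)$ we have $B^{-1}\sum_b\pi_{bk}\ge c/2$ for every $k$. The exceptional event contributes at most $C\exp(-cB)$ to $\mathcal E$, since $|\hat T_b-\bar T_b|\le2w$. Outside it, (7) applied to the batch averages gives $\|\check f_k-\bar f_k\|\le C\sqrt\ell$.

Define

$$
D_b(x)=\sum_k|\hat\pi_{bk}\hat f_{bk}(x)-\pi_{bk}f_{bk}(x)|+\sum_k\pi_{bk}f_{bk}(x)\big(\|\hat f_{bk}-f_{bk}\|+\|\check f_k-\bar f_k\|\big).
$$

By (7), $B^{-1}\sum_b\|D_b\|^2\le C\ell$.

For nonnegative vectors $y,y'$, their normalizations to probability vectors are at $\ell^1$ distance at most $2|y-y'|_1/|y|_1$. This remains true for any choice of weights when $y'=0$. With (9), it gives $|\hat T_b-\bar T_b|\le2w\min\{1,D_b/p_b\}$. The other half of batch $b$ is an independent sample from $p_b$, so its conditional excess risk is

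$$
\int|\hat T_b-\bar T_b|^2p_b\,d\lambda\le4\int w^2\min\{D_b,\ D_b^2/p_b\}\,d\lambda .
$$

This is at most $4\|w^2\|\,\|D_b\|$ in general. It is at most $C\|D_b\|^2$ when $w$ is bounded and $p_b\ge\gamma$. Average over $b$, and apply Theorem 3 and Jensen's inequality.

Corollary 1 follows from this theorem and Theorem 2, with $Y_b$ the empirical density. ∎

## E Proof of Proposition 1

For part 1, the combination in (6) has characteristic function $\sum_i\varphi_i(t)\exp(Q_i(t))$. Here the $Q_i$ are distinct quadratic polynomials vanishing at zero, and $\varphi_i$ is $a_i$ plus the derivative of $Q_i$ in the parameter direction $v_i$.

The $Q_i$ remain distinct on almost every line through the origin. Exponentials of univariate polynomials with nonconstant pairwise differences are linearly independent over the polynomials. So a vanishing combination has every $\varphi_i\equiv0$. Setting $t=0$ gives $a_i=0$, and injectivity of the derivative gives $v_i=0$.

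For part 2, take a simplex in $\mathcal D$ of dimension $q(2r+1)$, with center $\bar G$ and direction space $E$. Consider $g_k=(1-\epsilon)f_k+\epsilon(\bar G+\varphi_k)$, where the $\varphi_k$ are small $E$-valued polynomials of degree at most $2q-1$.

Fix distinct $z_1,\dots,z_q$ and a unit coefficient vector $(a_i,v_i)_{i\le q}$. By the Hermite property of Appendix B, the set of $\varphi$ for which the $E$-component of the combination in (6) vanishes is an affine subspace of codimension $q(2r+1)$. This subspace depends in a locally Lipschitz way on only $q(2r+1)-1$ real parameters. The union of these subspaces is therefore null. So $g$ is regular for almost every small $\varphi$, and $\epsilon$ is arbitrary. ∎

## F Proofs of Lemmas 1–4

The class $\mathcal F$ is compact in $C^1(U)$. Indeed, the Arzelà–Ascoli theorem gives uniformly convergent subsequences, because $\mathcal D$ is compact. Interpolation upgrades the convergence to $C^{s-1}$, and the defining inequalities pass to the limit.

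**Proof of Lemma 1.** The set of laws $\Lambda$ satisfying Condition 1 is weakly closed, and hence compact. Part 2 is clearly closed.

Write $\Lambda^u$ for the marginal of $u$. Part 3 is equivalent to the existence of a nonnegative measure $\Lambda_0$ with

$$
\Lambda_0\le\Lambda,\qquad\Lambda_0\le\nu\otimes\Lambda^u,\qquad\Lambda_0^u\ge\alpha\Lambda^u.
$$

These inequalities survive weak limits along subsequences. Part 4 is equivalent to $\mathbb E[\chi(u_k)(|u_j-\psi(u_k)|^2-\alpha)]\ge0$ for all continuous $\chi\ge0$ and $\psi$, which is also a closed condition.

The function $\rho(f,\Lambda,g)=\int\operatorname{dist}^2(\Phi_f,\mathcal J_g)\,d\Lambda$ is continuous on $\mathcal S\times\mathcal F$. Suppose that it vanishes. By Appendix A with $\mathcal M=\bigcup_jg_j(U)$, we have $f_k(u_k)\in\mathcal M$ almost surely. Full support and continuity give $f_k(U)\subset\mathcal M$.

The sets $g_j(U)$ are disjoint and compact, and $f_k(U)$ is connected. Hence $f_k(U)\subset g_{\varsigma(k)}(U)$ for some map $\varsigma$. With positive probability all $\pi_k$ are positive. The unique representation of such a batch uses at most one member of each $g_j(U)$, so $\varsigma$ is a permutation.

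The left side of (12), minimized over labelings, is continuous, and we have shown that it vanishes whenever $\rho$ does. By compactness there is $\eta>0$ such that $\rho\le2\eta$ implies (12).

The integrand of $\rho$ is bounded, and is Lipschitz in $g$ for the uniform norm. Hoeffding's inequality on a finite net of $\mathcal F$ shows that its empirical mean is uniformly within $\eta$ of $\rho$, with the stated probability. ∎

**Proof of Lemma 2.** Let $L_1$ be such that the first-order Taylor remainder of each extended $g_k$ is at most $L_1|v-v'|^2$. Put $\delta_0=1$ and

$$
\delta_{i+1}=\min\{\delta_i/2,\ \kappa(\delta_i/2)/(4L_1)\}.
$$

Choose $U^+$ so close to $U$ that, for each $i\le K$, (6) holds with constant $\kappa(\delta_i/2)/2$ for points of $[K]\times U^+$ at mutual distance at least $\delta_i$. This is possible by projecting the points onto $U$, since $g$ and $Dg$ are Lipschitz.

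One of the $K+1$ intervals $(\delta_{i+1},\delta_i]$, $0\le i\le K$, contains none of the $K$ numbers $|v_k-v'_k|$. Call type $k$ *far* if its number exceeds $\delta_i$, and *near* otherwise.

In $\Phi_g(\pi',v')-\Phi_g(\pi,v)$, keep the two terms of each far type. Their coefficients satisfy $\pi_k+\pi_k'\ge c(|\pi_k-\pi_k'|+\pi_k'|v_k-v_k'|)$. Replace the two terms of each near type by

$$
(\pi_k'-\pi_k)g_k(v_k)+\pi_k'Dg_k(v_k)(v_k'-v_k).
$$

The error is at most $\tfrac14\kappa(\delta_i/2)\,\pi_k'|v_k-v_k'|$.

The remaining points number at most $2K$ and are $\delta_i$-separated. Applying (6) and absorbing the errors bounds $\sum_k(|\pi_k-\pi_k'|+\pi_k'|v_k-v_k'|)$ as required. Exchange the primed and unprimed variables to finish. ∎

**Proof of Lemma 3.** Drop the index $k$ and work on one cube $J$. Fix $x_0\in J$, choose $v_0\in U$ with $\|g(v_0)-f(x_0)\|\le\epsilon$, and let $A=Dg(v_0)$. By (6), both $A$ and $Df(x_0)$ are bounded below by $\kappa(1)$.

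For each coordinate, choose a sign such that $x_1=x_0\pm\sqrt\epsilon\,\mathbf e_i\in U$. Choose $v_1\in U$ with $\|g(v_1)-f(x_1)\|\le\epsilon$. Lemma 2, with all the weight on this type, gives $|v_1-v_0|\le C\sqrt\epsilon$. Taylor's formula then gives $Df(x_0)(x_1-x_0)=A(v_1-v_0)+O(\epsilon)$. Thus

$$
Df(x_0)=AN+O(\sqrt\epsilon) \tag{16}
$$

for a bounded $r\times r$ matrix $N$. Since $Df(x_0)$ is bounded below, $N$ has a bounded inverse for small $\epsilon$.

Let $A^+=(A^*A)^{-1}A^*$ and $G(v)=A^+(g(v)-g(v_0))$. Then $DG(v_0)$ is the identity, and $G$ has bounded norm of order $s$. By the inverse function theorem, $G$ has an inverse on a ball of fixed radius about zero, again with bounded norm of order $s$. For $x\in J$, define

$$
\psi(x)=G^{-1}\big(A^+(f(x)-g(v_0))\big).
$$

Then $|\psi(x)-v_0|\le C\epsilon$, and part 1 follows. Part 2 follows from part 1 and (16).

By construction, $A^*\zeta(x)=0$ and $\langle e,\zeta(x)\rangle=0$. Write $\zeta(x)=af(x)+Df(x)v+y$ with $y$ orthogonal to $W_k(x)$. Pairing with $e$, which annihilates $Df$, gives $|a|\le C\|y\|$. Applying $A^*$ then gives $|A^*Df(x)v|\le C\|y\|$. By (16), the matrix $A^*Df(x)$ has a bounded inverse. So $|v|\le C\|y\|$, which proves part 3. ∎

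**Proof of Lemma 4.** By compactness of the sphere, there is $t>0$ such that $\nu(|a^\top\pi|<t)\le\alpha/3$ for every unit vector $a\in\mathbb R^K$. Part 3 of Condition 1 gives

$$
\mathbb E\big[\mathbb 1\{\pi\in\Delta_0\}(a^\top\pi)^2\,\big|\,u\big]\ge t^2\alpha/3.
$$

Expanding in an orthonormal basis of $\mathcal H$ yields

$$
\int\|\mathcal L\zeta\|^2d\Lambda\ge c\sum_k\mathbb E\|P(u)\zeta_k(u_k)\|^2 .
$$

The projection $P(u)$ annihilates $W_k(u_k)$, and the density of $u_k$ is at least $\alpha$. It therefore suffices to show that $\mathbb E[\|P(u)x\|^2\mid u_k]\ge c$ for every unit vector $x\perp W_k(u_k)$.

Given $u_k$, draw $u$ and $u^{(j)}$, $j\ne k$, independently from the conditional law. By part 4 of Condition 1, the mean squared distance of $u^{(j)}_j$ from any fixed point is at least $\alpha$. Squared distances in $U$ are at most $r$. So, with conditional probability at least $(\alpha/(2r))^{K-1}$,

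$$
|u_j^{(j)}-u_j|^2\ge\alpha/2\quad\text{for every }j\ne k. \tag{17}
$$

We claim that (17) implies

$$
\|P(u)x\|^2+\sum_{j\ne k}\|P(u^{(j)})x\|^2\ge c.
$$

The $K$ terms have the same conditional expectation, so the claim proves the lemma.

Suppose that the claim fails along a sequence of $(f,u,u^{(j)},x)$. Pass to a subsequence along which $f$ converges in $C^1$ and the states converge. By (6) with $\delta=1$, the finite-dimensional spaces $W(u)$, $W(u^{(j)})$ and $W_k(u_k)$ converge. Since $x$ approaches $W(u)$, a further subsequence of $x$ converges too.

The limit is a unit vector orthogonal to $W_k(u_k)$ that lies in $W(u)\cap\bigcap_jW(u^{(j)})$. By regularity, the spaces attached to the at most $K^2$ distinct points involved form a direct sum. By (17), the only point common to all $K$ states is $(k,u_k)$. So the intersection is $W_k(u_k)$, a contradiction. ∎

## G Proof of Lemma 5

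We group points by the local size of $\zeta$, using a Calderón–Zygmund stopping rule, and then control the counts between groups. Grouping by size follows the idea of Friedman et al. (1989), and the use of Grothendieck's inequality follows Guédon and Vershynin (2016). For recovery of a single function from random points, rates without logarithms were obtained by Krieg and Sonnleitner (2024).

By homogeneity, assume $L'=2^{-m_0s}$. Let $m_1=\max\{m_0,\lceil r^{-1}\log_2B\rceil\}$, so that $2^{m_1r}\asymp B$. We write $|A|$ for the volume of a set $A$.

**Step 1: an adapted partition.** For each $k$, start from the dyadic cubes of side $2^{-m_0}$. Split a cube of side $2^{-m}$ into its dyadic children whenever $m<m_1$ and $\sup\|\zeta_k\|\le2^{-ms}$ on it.

Let $J$ be a terminal cube of side $2^{-m}$. By the rule applied to its parent, or by the normalization, $\|\zeta_k\|\le2^s2^{-ms}$ on $J$. Rescale $J$ to the unit cube and divide $\zeta_k$ by $2^{-ms}$. The resulting function is bounded, and its derivatives of order $s-1$ are $1$-Lipschitz. By the interpolation inequality, its first derivative is bounded. Hence

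$$
\|D\zeta_k\|\le C2^{-m(s-1)}\quad\text{on }J. \tag{18}
$$

If $m<m_1$, then $\|\zeta_k\|>2^{-ms}$ somewhere on $J$, and (18) gives $\int_J\|\zeta_k\|^2\ge c4^{-ms}|J|$.

Let $A_{km}$ be the union of the terminal cubes of side $2^{-m}$, and put $t_k=2^{-ms}$ on $A_{km}$. We have shown that

$$
V:=\sum_{k,m}4^{-ms}|A_{km}|\le C\|\zeta\|_2^2+K4^{-m_1s}. \tag{19}
$$

**Step 2: discretization.** Both choices of $Q$ have the form $\sum_{j,k}\langle\zeta_j(u_j),M_{jk}(\pi,u)\zeta_k(u_k)\rangle$, with operators of norm at most one. By (6), $P(u)$ is Lipschitz in $u$, uniformly over $\mathcal F$.

Fix an integer $l\ge1$. We can partition $\Delta\times U^K$ into at most $C_l$ sets $E$ on which each $M_{jk}$ is within $2^{-l}$ of a constant operator $\bar M_{jk}$ of norm at most one. This partition does not depend on $\zeta$.

On $A_{km}$, replace $\zeta_k$ by its value at the center of each dyadic subcube of side $2^{-m-l}$, and call the result $\bar\zeta_k$. Then $\|\bar\zeta_k\|\le Ct_k$, and (18) gives $\|\zeta_k-\bar\zeta_k\|\le C2^{-l}t_k$. Define

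$$
\bar Q=\sum_{j,k}\ \sum_{|m-m'|\le l}\mathbb 1\{u_j\in A_{jm},\,u_k\in A_{km'}\}\,\langle\bar\zeta_j(u_j),\bar M_{jk}\bar\zeta_k(u_k)\rangle .
$$

For the omitted pairs of levels, $t_jt_k\le2^{-l}(t_j^2+t_k^2)$. Therefore

$$
|Q-\bar Q|\le C2^{-l}\sum_kt_k(u_k)^2, \tag{20}
$$

where $C$ does not depend on $l$.

**Step 3: counts on unions of cubes.** Fix $\theta\in(0,1)$ and $m\in[m_0,m_1]$. Let $A$ and $A'$ range over all unions of the $N=2^{(m+2l)r}$ dyadic cubes of side $2^{-m-2l}$. Fix $j$, $k$, a sign, and a set $E$ that is either a member of the partition or the whole space. Put

$$
Z_{A,A'}=\pm(\hat\Lambda-\Lambda)\big(E\cap\{u_j\in A,\,u_k\in A'\}\big)-\theta(|A|+|A'|).
$$

The event in this formula has probability at most $(|A|+|A'|)/\alpha$. A centered Bernoulli variable with parameter $p$ has moment generating function at most $\exp(t^2p)$ for $|t|\le1$. With $t=\alpha\theta/2$, this gives

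$$
\mathbb E\exp(tBZ_{A,A'})\le\exp\big(-\alpha\theta^2B(|A|+|A'|)/4\big).
$$

The sum of the right side over $A$ and $A'$ equals $\big(1+\exp(-\alpha\theta^2B/(4N))\big)^{2N}$. By Jensen's inequality,

$$
\mathbb E\max_{A,A'}Z_{A,A'}\le\frac{2N}{tB}\exp\Big(-\frac{\alpha\theta^2B}{4N}\Big).
$$

The maximum is nonnegative, because $A$ and $A'$ may be empty. Let $R_m$ be the sum of these maxima over $j$, $k$, $E$ and both signs. It does not depend on $\zeta$. With constants that now depend on $l$, $\theta$ and $m_0$, the variable $R'=\sum_m4^{-ms}R_m$ satisfies

$$
\mathbb ER'\le C\sum_{m\le m_1}4^{-ms}\exp\big(-c2^{(m_1-m)r}\big)\le C4^{-m_1s}\le CB^{-2s/r}. \tag{21}
$$

**Step 4: conclusion.** We use Grothendieck's inequality in the following form. For a real matrix $(D_{ii'})$ and Hilbert space vectors $x_i,y_{i'}$ of norm at most one,

$$
\Big|\sum_{i,i'}D_{ii'}\langle x_i,y_{i'}\rangle\Big|\le8\max_{I,I'}\Big|\sum_{i\in I,\,i'\in I'}D_{ii'}\Big| .
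$$

Consider one term of $\bar Q$, restricted to one set $E$. Both step functions in it are constant on cubes of side $2^{-m-2l}$. Apply the inequality to the matrix with entries $(\hat\Lambda-\Lambda)(E\cap\{u_j\in J,u_k\in J'\})$, where $J\subset A_{jm}$ and $J'\subset A_{km'}$ are such cubes. By Step 3, the integral of this term against $\hat\Lambda-\Lambda$ has absolute value at most

$$
C2^{-(m+m')s}\big[\theta(|A_{jm}|+|A_{km'}|)+R_m\big].
$$

Since $|m-m'|\le l$, summing gives $|\int\bar Q\,d(\hat\Lambda-\Lambda)|\le C_l(\theta V+R')$.

Step 3, with $E$ the whole space and $j=k$, also gives $\int\sum_kt_k^2\,d(\hat\Lambda+\Lambda)\le C(V+R')$, where $C$ does not depend on $l$ or $\theta$. Combining these two bounds with (20),

$$
\Big|\int Q\,d(\hat\Lambda-\Lambda)\Big|\le(C2^{-l}+C_l\theta)V+C_lR' .
$$

Choose $l$ large and then $\theta$ small. The lemma now follows from (19) and (21), with $R=C(R'+4^{-m_1s})$. ∎
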